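\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the gap between ResNets and neural ODEs\\ under weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual network (ResNet) updates its state by \(x_{k+1}=x_k+R_k(x_k)\), and very deep ResNets are commonly modelled by neural ordinary differential equations (ODEs). We ask when this model is correct if the weights are regularised. For ReLU blocks with \(L\) layers and a penalty on the \(p\)-th power of their weights we determine the variational limit for all \(L\) and \(p\). It is a controlled ODE if \(p>L\), an ODE with jumps if \(p=L\), and it consists of jumps only if \(p<L\). Our main result shows that for weight decay and one hidden layer the jumps cannot be removed, even close to the identity. In every dimension \(d\ge2\) there is a block of width \(2m\) with arbitrarily small weights such that approximating it to arbitrary accuracy by any number of blocks of width \(M\) costs at least \(c\log(m/M)-C\). As a consequence, a generic invertible residual block of finite Barron norm is not a limit of flows of shallow neural ODEs with bounded weights.
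\end{abstract}

\section{Introduction}

The interpretation of residual networks \citep{he} as dynamical systems \citep[see][]{e,haber,chen} has led to an approximation theory in which the network is replaced by the flow of a controlled ODE. Such flows are universal approximators \citep[see][]{li,ruiz}, and conversely \citet{muller} showed that ReLU ResNets approximate solutions of general ODEs uniformly in space and time. These results allow the weights to grow with the accuracy, whereas in practice the weights are penalised. \citet{muller} therefore asked in which sense controlled ResNets converge to controlled ODEs, and which regulariser of the ODE is induced by a given regulariser of the weights.

Partial answers are available when regularity in depth is imposed. \citet{thorpe} prove \(\Gamma\)-convergence for blocks with one layer under a penalty on differences of consecutive weights, and \citet{avelin} treat shared weights. \citet{sander} and \citet{marion} study training from initialisations that are regular in depth, while \citet{cont} observe that trained weights need not be regular. \citet{emw} prove direct and inverse approximation theorems for function spaces that are defined through flows. Concerning plain weight decay, \citet{boix} relates the cost of infinitely deep ResNets to notions of rank, and \citet{ongieparhi} show that the cost of deep feedforward networks leads to quasi-Banach spaces. To our knowledge, the limiting dynamics under a penalty on the size of the weights alone have not been classified.

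\subsection*{Residual blocks and flows}

The known obstruction to replacing a ResNet by an ODE is topological, since flows are homeomorphisms \citep[see][]{dupont}. It disappears for the invertible blocks \(\id+R\) with \(\Lip(R)<1\) of \citet{behrmann}, because such a block is the time-one map of the Lipschitz vector field \(R\circ(\id+tR)^{-1}\). The remaining question is quantitative. Which maps can be reached by a neural ODE with bounded weights, or equivalently in bounded time? This problem was posed by \citet{li} and developed by \citet{cheng}, who identify the minimal time with a sub-Finsler distance. For ReLU fields on an interval they show that it is the total variation of the logarithm of the derivative, so that in one dimension a small residual block is a cheap flow. In higher dimensions, flows of sufficiently smooth vector fields have finite cost and can be emulated with one neuron at a time \citep[see][]{geshkovski}.

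It is natural to expect that small residual blocks are cheap flows in every dimension. One might also expect that a wide block can be traded for many narrow ones, since ResNets with one neuron per block are universal \citep{lin} and depth can replace width if one counts parameters \citep{vardi}. We show that both expectations fail as soon as \(d\ge2\).

\subsubsection*{Contributions}

\begin{enumerate}
\item \emph{Deep limit:} We answer the question of \citet{muller} for all power penalties, all block depths and all widths. The limit is a controlled ODE precisely when the power exceeds the depth of the blocks, and we identify the limiting regulariser in every regime (see Theorem \ref{thm:limit}).
\item \emph{Depth does not replace width:} Under weight decay, there are blocks of width \(2m\) that cannot be emulated at bounded cost by blocks of width \(o(m)\), however many are used (see Theorem \ref{thm:width}). This is our main result.
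\item \emph{Residual blocks are not flows:} A generic invertible block cannot be reached by shallow neural ODEs with bounded weights. For such targets the optimally trained ResNets keep a jump in the limit (see Theorem \ref{thm:generic}).
\end{enumerate}

\section{Definitions and notation}

Fix a dimension \(d\), a depth \(L\ge2\) and a width \(M\in\mathbb N\cup\{\infty\}\), and put \(Q\coloneqq[0,1]^d\) and \(\rho(t)\coloneqq\max\{0,t\}\). A \emph{block} with parameters \(\theta=(A_1,\dots,A_L)\) is the map
\[R_\theta\colon\R^d\to\R^d,\qquad x\mapsto A_L\rho\big(A_{L-1}\cdots\rho(A_1(x,1))\big),\]
where every hidden layer has finitely many and at most \(M\) neurons. Biases of later layers can be expressed through a constant neuron. We set \(|\theta|^2\coloneqq L^{-1}\sum_l\|A_l\|_F^2\), so that
\begin{equation}\label{eq:hom}
R_{s\theta}=s^LR_\theta\ \text{ for }s\ge0,\qquad \Lip(R_\theta)\le|\theta|^L,\qquad |R_\theta(0)|\le|\theta|^L .
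\end{equation}

\begin{definition}[Residual network and penalty]
As in \citet{muller}, the \emph{ResNet} with parameters \(\theta=(\theta_1,\dots,\theta_n)\) is given by \(x^n(0,y)\coloneqq y\),
\[x^n\big(\tfrac kn,y\big)\coloneqq x^n\big(\tfrac{k-1}n,y\big)+n^{-1}R_{\theta_k}\big(x^n\big(\tfrac{k-1}n,y\big)\big)\]
and linear interpolation in time. For \(p>0\) and \(q\coloneqq p/L\) its \emph{penalty} is
\[P_n(\theta)\coloneqq n^{-\min\{1,q\}}\sum_{k=1}^n|\theta_k|^p .\]
\end{definition}

Weight decay is the case \(p=2\). Then \(q\le1\), and \(P_n\) is the usual sum of squared weights, up to the factor \(L^{-1}\), once the step size \(n^{-1}\) has been absorbed into the blocks.

We equip \(\mathcal C(\R^d;\R^d)\) with locally uniform convergence. Let \(\mathcal A\) be the closure of \(\{R_\theta:|\theta|\le1\}\) and let \(\mathcal K\) be its closed convex hull. Both sets are symmetric, star-shaped and compact by \eqref{eq:hom}. Their gauges are
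\[[g]\coloneqq\inf\{s>0:g\in s\mathcal A\}\qquad\text{and}\qquad\|g\|\coloneqq\inf\{s>0:g\in s\mathcal K\}.\]
They are lower semicontinuous and satisfy \(\max\{\Lip(g),|g(0)|\}\le\|g\|\le[g]\). For \(L=2\) and every \(M\), balancing the two layers shows that \(\|\cdot\|\) is the \emph{Barron norm}
\begin{equation}\label{eq:barron}
\|g\|=\min\Big\{\mu(\Sigma):g(x)=\int_\Sigma w\rho(a\cdot x+b)\dd\mu(w,a,b)\Big\},
\end{equation}
where \(\mu\) ranges over the positive measures on \(\Sigma\coloneqq\{|w|=|(a,b)|=1\}\). If in addition \(M=\infty\), then \([g]=\|g\|\). The maps of finite Barron norm form a Banach space \(\mathcal B\).

The next definition covers both ResNets and ODEs. It is a dynamic equation on a time scale in the sense of \citet{hilger}.

\begin{definition}[Control and energy]
Let \(S\subseteq[0,1]\) be closed with \(0,1\in S\). We call the components \(I\) of \([0,1]\setminus S\) \emph{gaps} and put \(\lfloor s\rfloor\coloneqq\max(S\cap[0,s])\). A \emph{control} is a pair \((S,f)\), where \(t\mapsto f_t\in\mathcal C(\R^d;\R^d)\) is Borel measurable and constant on every gap, and \(\int_0^1\|f_t\|\dd t<\infty\). Its \emph{trajectory} is the solution of
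\begin{equation}\label{eq:traj}
x(t,y)=y+\int_0^tf_s\big(x(\lfloor s\rfloor,y)\big)\dd s .
\end{equation}
With \(g_I\coloneqq\int_If_t\dd t\), its \emph{energy} is
\[E(S,f)\coloneqq\begin{cases}
\int_0^1\|f_t\|^q\dd t&\text{if }q>1\text{ and }S=[0,1],\\[2pt]
\int_S\|f_t\|\dd t+\sum_I[g_I]&\text{if }q=1,\\[2pt]
\sum_I[g_I]^q&\text{if }q<1\text{ and }S\text{ is a null set},\\[2pt]
+\infty&\text{otherwise.}
\end{cases}\]
\end{definition}

On \(S\) the trajectory follows the ODE with right hand side \(f\). Across a gap \(I\) it performs the single residual step \(\id+g_I\), which we call a \emph{jump}. We say that \(x^n\) converges to \(x\) \emph{up to time changes} if there are continuous non decreasing surjections \(\tau_n\colon[0,1]\to[0,1]\) such that \(x^n(t,y)-x(\tau_n(t),y)\to0\) locally uniformly on \([0,1]\times\R^d\).

\section{Presentation of the main results}

We begin with the limit of regularised ResNets. No regularity of the weights in depth is assumed.

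\begin{theorem}[Deep limit]\label{thm:limit}
Let \(d\ge1\), \(L\ge2\), \(M\in\mathbb N\cup\{\infty\}\) and \(p>0\).
\begin{enumerate}
\item \emph{Compactness and lower bound:} Let \(\theta^n\) be given for infinitely many \(n\) with \(\liminf P_n(\theta^n)<\infty\). Then a subsequence of the ResNets converges up to time changes to the trajectory of a control with \(E(S,f)\le\liminf P_n(\theta^n)\).
\item \emph{Recovery:} The trajectory of every control of finite energy is the limit up to time changes of ResNets with \(\limsup P_n(\theta^n)\le E(S,f)\).
\end{enumerate}
If \(p>L\), both statements hold without time changes.
\end{theorem}

The normalisation of \(P_n\) is forced. If it is multiplied by a factor that tends to infinity, only the identity keeps a finite cost, and if the factor tends to zero, all trajectories of finite energy become free. For \(p>L\) the theorem characterises the ODEs that can be approximated in space-time with bounded penalty.

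Next we consider training. Let \(\mathcal L\colon\mathcal C(Q;\R^d)\to[0,\infty)\) be continuous, let \(\lambda>0\) and put \(\mathcal J_n(\theta)\coloneqq\mathcal L(x^n(1,\cdot))+\lambda P_n(\theta)\).

\begin{corollary}[Convergence of the training problem]\label{cor:train}
The infima of \(\mathcal J_n\) converge to
\[\mathcal V_M(\lambda)\coloneqq\min_{(S,f)}\ \mathcal L(x(1,\cdot))+\lambda E(S,f).\]
Every sequence with \(\mathcal J_n(\theta^n)\to\mathcal V_M(\lambda)\) has a subsequence that converges as in Theorem \ref{thm:limit} to the trajectory of a minimising control. If \(p<L\) and \(\mathcal L\) is Lipschitz on bounded sets, then for every \(B\) the number of non zero blocks of a local minimiser with \(\mathcal J_n\le B\) is bounded independently of \(n\).
\end{corollary}

Thus weight decay switches off all but boundedly many blocks if they have at least two hidden layers. The standard case \(L=p=2\) is critical, and we restrict ourselves to it for the rest of this section. For \(\psi\in\mathcal C(Q;\R^d)\) let
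\[\cost_M(\psi)\coloneqq\lim_{\delta\downarrow0}\ \inf\Big\{P_n(\theta):n\in\mathbb N,\ \sup_{y\in Q}|x^n(1,y)-\psi(y)|\le\delta\Big\},\]
where the blocks have width at most \(M\). This functional is lower semicontinuous. By Theorem \ref{thm:limit} it is the least energy of a control with \(x(1,\cdot)=\psi\) on \(Q\). In particular, if the time-one maps of ODEs with right hand sides \(f^j\) converge to \(\psi\) uniformly on \(Q\), then
\begin{equation}\label{eq:odecost}
\liminf_{j\to\infty}\int_0^1\|f^j_t\|\dd t\ \ge\ \cost_1(\psi).
\end{equation}
Hence blocks with a single neuron are at least as good as shallow neural ODEs of arbitrary width. Wide blocks turn out to be much better.

\begin{theorem}[Depth does not replace width]\label{thm:width}
Let \(L=p=2\), \(d\ge2\) and \(0<\varepsilon\le\frac12\). Consider the block of width \(2m\)
\[G_m(y)\coloneqq\frac\varepsilon m\sum_{i=1}^m\Big(\rho\big(y_2-\tfrac i{m+1}\big)e_1+\rho\big(y_1-\tfrac i{m+1}\big)e_2\Big).\]
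Then \(\Lip(G_m)\le\varepsilon\) and \(\cost_{2m}(\id+G_m)\le3\varepsilon\), whereas
\[\cost_M(\id+G_m)\ \ge\ c\log\frac mM-C\qquad\text{for all }m,M\in\mathbb N .\]
Here \(c>0\) depends only on \(d\), and \(C\) depends only on \(d\) and \(\varepsilon\).
\end{theorem}

The width that is needed for bounded cost is therefore of the exact order \(m\). By \eqref{eq:odecost}, a neural ODE needs total weight at least \(c\log m-C\) to reach this block, however small \(\varepsilon\) is. For blocks of infinite width the phenomenon is typical.

\begin{theorem}[Generic blocks are not flows]\label{thm:generic}
Let \(L=p=2\) and \(d\ge2\). All \(R\) in a dense \(G_\delta\) subset of \(\{R\in\mathcal B:\Lip(R)<1\}\) have the following properties.
\begin{enumerate}
\item \emph{Approximation:} We have \(\cost_\infty(\id+R)\le\|R\|\) and \(\cost_M(\id+R)=\infty\) for every finite \(M\). In particular, \(\id+R\) is not a uniform limit on \(Q\) of time-one maps of ODEs with bounded \(\int_0^1\|f_t\|\dd t\).
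\item \emph{Training:} Let \(\mathcal L(\varphi)=\int_Q|\varphi-\id-R|^2\). Then \(\mathcal V_M(\lambda)/\mathcal V_\infty(\lambda)\to\infty\) as \(\lambda\to0\) for every finite \(M\). If \(M=\infty\) and \(\lambda\) is small enough, every sequence with \(\mathcal J_n(\theta^n)\to\mathcal V_\infty(\lambda)\) satisfies \(\liminf_n\max_kn^{-1}|\theta^n_k|^2>0\).
\end{enumerate}
\end{theorem}

\subsection*{Outline of the proof}

The proof of Theorem \ref{thm:limit} combines classical ideas. Rapid switching between blocks convexifies the set of vector fields, as for relaxed controls \citep[see][]{warga}. Concentrations are resolved by an arc length parametrisation, as in impulsive control \citep[see][]{bressan}. A concave penalty excludes diffuse limits, as in \citet{bouchitte}.

Theorem \ref{thm:width} rests on a new obstruction, which we describe for \(d=2\). By Liouville's formula, every neuron of a neural ODE adds a multiple of the indicator function of its active region to the logarithm of the Jacobian determinant. For a residual block, this logarithm also contains products of pairs of indicators. At each of the \(m^2\) points where two kinks of \(G_m\) cross, these products form a checkerboard pattern of size \(m^{-2}\).

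A half plane contains exactly one of two opposite directions, so it contributes nothing to such a pattern. A neuron can only contribute if earlier neurons have bent its boundary at the crossing. At a typical crossing the bending angle is \(\mathcal O(m^{-1})\). To fill the quadrants with such thin sectors, one needs neurons of total weight at least of order \(m^{-1}\) that pass through the crossing in generic directions. Altogether this requires weighted incidences of order \(m\). However, a neuron can pass through only \(\mathcal O(m^{4/5})\) grid points in generic directions. This estimate is an analogue of the theorem of \citet{jarnik} on lattice points on convex curves. All constants grow at most exponentially with the total weight, which gives the logarithm. Finally, a block of width \(M\) can create crossings of its own, but each of its neurons takes part in fewer than \(M\) of them.

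Local singularities were used before to exclude functions from the Barron space \citep[see][]{ongie,ew}. In our case the target belongs to that space, and the obstruction comes from counting many singularities at once. The details are given in the appendix.

\section{Discussion and further research}

We determined the deep limit of ResNets under power penalties on the weights. A controlled ODE is the correct limit if the power exceeds the depth of the blocks, which is never the case for weight decay. For one hidden layer, replacing a ResNet by a neural ODE or by a narrow ResNet with the same state dimension turns the finite cost of a generic invertible block into an infinite one.

We do not know whether the logarithm in Theorem \ref{thm:width} is optimal. Our proof passes to the limit first, so it does not quantify the accuracy at which the lower bound sets in. It would also be interesting to know whether vector fields with two hidden layers reach every invertible shallow block at finite cost, and whether gradient based training finds the jumps that minimisers have.

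\appendix

\section{Stability and compactness of controls}\label{app:A}

Since \(\lfloor s\rfloor\le s\), Picard iteration shows that \eqref{eq:traj} has a unique solution. Put \(T\coloneqq\int_0^1\|f_t\|\dd t\). Gr\"onwall's inequality, applied to running suprema, shows that \(x(t,\cdot)\) is \(e^T\)-Lipschitz and that \(1+|x(t,y)|\le e^T(1+|y|)\). For \(t\in S\) the equation can be restarted at time \(t\), so \(x(1,\cdot)\) is obtained from \(x(t,\cdot)\) by applying an \(e^T\)-Lipschitz map. We call \(F(t,x)\coloneqq\int_0^tf_s(x)\dd s\) the \emph{primitive} of \(f\).

\begin{lemma}[Stability]\label{lem:stab}
Let \((S_n,f^n)\) and \((S,f)\) be controls. Assume that \(S_n\to S\) in the Hausdorff distance, that the functions \(t\mapsto\|f^n_t\|\) are uniformly integrable, and that the primitives converge pointwise. Then the trajectories converge locally uniformly.
\end{lemma}
\begin{proof}
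We write \(\lfloor s\rfloor_n\) and \(x_n\) for the objects that belong to \((S_n,f^n)\). We have \(\lfloor s\rfloor_n\to\lfloor s\rfloor\) unless \(s\) is the right endpoint of a gap of \(S\), and hence almost everywhere. Fix \(y\) and omit it from the notation. With \(\xi(s)\coloneqq x(\lfloor s\rfloor)\) we have
\begin{align*}
|x_n(t)-x(t)|\le{}&\int_0^t\|f^n_s\|\,|x_n(\lfloor s\rfloor_n)-x(\lfloor s\rfloor_n)|\dd s\\
&+\int_0^1\|f^n_s\|\,|x(\lfloor s\rfloor_n)-\xi(s)|\dd s+\Big|\int_0^t(f^n_s-f_s)(\xi(s))\dd s\Big| .
\end{align*}
The second term tends to zero by uniform integrability. The third term would tend to zero if \(\xi\) were a step function, because the primitives converge. Replacing \(\xi\) by a step function \(\tilde\xi\) changes it by at most \(\int(\|f^n_s\|+\|f_s\|)|\xi-\tilde\xi|\dd s\). This can be made small uniformly in \(n\), since \(\xi\) is a limit in measure of uniformly bounded step functions. So the third term tends to zero, and it does so uniformly in \(t\) by equicontinuity. Gr\"onwall's inequality gives \(\sup_t|x_n(t)-x(t)|\to0\). The convergence is locally uniform in \(y\) because the trajectories are uniformly Lipschitz in \(y\).
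\end{proof}

\begin{lemma}[Compactness]\label{lem:comp}
Let the functions \(t\mapsto\|f^n_t\|\) be uniformly integrable. Along a subsequence they converge weakly in \(L^1\) to some \(\beta\), and the primitives converge to the primitive of some \(f\) with \(\|f_t\|\le\beta(t)\) almost everywhere.
\end{lemma}
\begin{proof}
The theorems of Dunford--Pettis and Arzel\`a--Ascoli yield \(\beta\) and a locally uniform limit \(F\) of the primitives. As \(\|\cdot\|\) is convex and lower semicontinuous, \(\|F(t,\cdot)-F(s,\cdot)\|\le\int_s^t\beta\) for \(s<t\). In particular \(F(\cdot,x)\) is absolutely continuous. Almost every \(t\) is a Lebesgue point of \(\beta\) at which \(F(\cdot,x)\) is differentiable for all \(x\in\mathbb Q^d\). At such a time the difference quotients lie in \((\beta(t)+o(1))\mathcal K\) and converge on \(\mathbb Q^d\). By compactness of \(\mathcal K\) they converge locally uniformly to some \(f_t\) with \(\|f_t\|\le\beta(t)\), and \(F\) is the primitive of \(f\).
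\end{proof}

\section{Crossing kinks and Jacobian determinants}\label{app:B}

\subsection{Counting kinks of convex functions}

The following estimate uses the parametrisation of a subdifferential due to \citet{minty}.

\begin{lemma}[Incidence bound]\label{lem:count}
Let \(\Phi\colon\R^2\to\R\) be convex and \(\Lambda\)-Lipschitz with \(\Lambda\ge1\). Let \(U\subseteq[0,1]^2\) be finite, \(\ell>0\) and \(0<r\le1\). Assume that for every \(v\in U\) the subdifferential \(\partial\Phi(v)\) contains two points whose difference \(\nu_v\) satisfies \(|\nu_v|\ge\ell\) and
\begin{equation}\label{eq:trans}
|\nu_v\cdot(v'-v)|>4r|v'-v|\qquad\text{for all }v'\in U\text{ with }0<|v'-v|<r .
\end{equation}
Then \(\#U\le60\Lambda^2/(\ell r)\).
\end{lemma}
\begin{proof}
Let \(\Gamma_v\) be the middle half of the segment between the two points. We claim that the segments \(v+\Gamma_v\) have mutual distance at least \(r\). Otherwise there are \(v\ne v'\), \(\xi\in\Gamma_v\) and \(\xi'\in\Gamma_{v'}\) with \(|v-v'+\xi-\xi'|<r\). Monotonicity of \(\partial\Phi\) gives \((\xi-\xi')\cdot(v-v')\ge0\), and hence \(|v-v'|<r\) and \(|\xi-\xi'|<r\). Since \(\xi\pm\nu_v/4\in\partial\Phi(v)\), monotonicity also gives
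\[\tfrac14|\nu_v\cdot(v-v')|\le(\xi-\xi')\cdot(v-v')\le r|v-v'|,\]
which contradicts \eqref{eq:trans}. Thus the open \(r/2\)-neighbourhoods of the segments are disjoint. Each has area at least \(\ell r/2\), and all of them lie in a disc of radius \(\Lambda+2\le3\Lambda\).
\end{proof}

\subsection{Tangent maps of trajectories}

For the rest of this section let \(L=p=2\), \(d\ge2\), \(M<\infty\) and \(0<\varepsilon\le\frac12\). Let \((S,f)\) be a control of energy \(T<\infty\), and put \(\Lambda\coloneqq e^T\) and \(\varphi_t\coloneqq x(t,\cdot)\). We assume that \(\varphi_1-\id\) is \((1-\varepsilon)\)-Lipschitz on \(Q\). We write \(X\lesssim Y\) if \(X\le C\Lambda^kY\), where \(k\) depends only on \(d\) and \(C\) only on \(d\) and \(\varepsilon\). In particular \(T\lesssim1\). By the remarks at the beginning of Appendix \ref{app:A},
\begin{equation}\label{eq:bilip}
\frac\varepsilon\Lambda|y-y'|\le|\varphi_t(y)-\varphi_t(y')|\le\Lambda|y-y'|\qquad\text{for }t\in S,\ y,y'\in Q .
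\end{equation}

\paragraph{The measure of neurons.} For almost every \(t\in S\) let \(\mu_t\) be an optimal measure for \(f_t\) in \eqref{eq:barron}. It can be chosen measurably in \(t\), because the continuous surjection from the compact space of probability measures on \(\Sigma\) onto \(\mathcal K\) has a Borel right inverse. Let \(\mu_S\coloneqq\mu_t\dd t\) on \(S\times\Sigma\). For a gap \(I\), the map \(g_I\) is represented by a measure with at most \(M\) atoms and mass at most \([g_I]\). We place this measure on \(\{\inf I\}\times\Sigma\) and call it \(\mu_I\). Then \(\mu\coloneqq\mu_S+\sum_I\mu_I\) has mass at most \(T\) and
\begin{equation}\label{eq:meas}
\varphi_t(y)=y+\int_{\{s<t\}}w\rho\big(a\cdot\varphi_s(y)+b\big)\dd\mu(s,w,a,b)\qquad\text{for }t\in S .
\end{equation}
We call \(\omega=(s,w,a,b)\) a \emph{neuron}. If \(a\ne0\), we put \(h_\omega\coloneqq(a\cdot\varphi_s+b)/|a|\).

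\begin{lemma}\label{lem:dc}
For every \(t\) and every unit vector \(a\), the function \(a\cdot\varphi_t\) is a difference of two convex \(\Lambda\)-Lipschitz functions on \(\R^d\).
\end{lemma}
\begin{proof}
Suppose that a map \(\varphi\) has this property with constant \(K\) in place of \(\Lambda\). Since \(\rho(h_+-h_-)=\max\{h_+,h_-\}-h_-\), the map \(\varphi+\sum_iw_i\rho(a_i\cdot\varphi+b_i)\) has it with constant \((1+\sum_i|w_i||a_i|)K\). Hence a ResNet has it at all times with constant \(\exp(P_n(\theta))\). The claim follows from the Arzel\`a--Ascoli theorem and the recovery part of Theorem \ref{thm:limit}, whose proof only uses Appendix \ref{app:A}.
\end{proof}

\paragraph{Tangent maps.} Fix an interior point \(y\) of \(Q\). Let \(N_y\) and \(N_y^+\) be the sets of neurons for which \(a\cdot\varphi_s(y)+b\) is zero and positive respectively. Note that \(a\ne0\) on \(N_y\). By Lemma \ref{lem:dc} the one-sided directional derivatives \(Z_t(u)\coloneqq\varphi_t'(y;u)\) exist, and their components are again differences of convex functions of \(u\). Dominated convergence in \eqref{eq:meas} gives
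\begin{equation}\label{eq:tangent}
Z_t(u)=u+\int_{N_y^+\cap\{s<t\}}w\,\big(a\cdot Z_s(u)\big)\dd\mu+\int_{N_y\cap\{s<t\}}w\rho\big(a\cdot Z_s(u)\big)\dd\mu\qquad\text{for }t\in S.
\end{equation}
The maps \(Z_t\) satisfy \eqref{eq:bilip} on all of \(\R^d\). Their images are closed, and open by invariance of domain, so they are bijections. For \(\omega\in N_y\) we put
\[\zeta_\omega(u)\coloneqq h_\omega'(y;u)=a\cdot Z_s(u)/|a| .\]
If the last integral in \eqref{eq:tangent} is dropped, the solution is linear in \(u\). That integral is bounded by \(\Lambda\mu(N_y)|u|\). Hence Gr\"onwall's inequality yields vectors \(\nu_\omega\) such that
\begin{equation}\label{eq:bend}
|\zeta_\omega(u)-\nu_\omega\cdot u|\le\Lambda^2\mu(N_y)|u|\qquad\text{for all }u\in\R^d .
\end{equation}
We say that a gap \(I\) \emph{crosses at} \(y\) if \(\mu_I\) has two atoms in \(N_y\) whose vectors \(a\) are linearly independent. Let \(W_y\) be the sum of \(\mu_I(N_y)\) over all gaps that cross at \(y\).

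\begin{lemma}[Even part of the Jacobian]\label{lem:jac}
Let \(J(u)\coloneqq\log|\det DZ_1(u)|\). There is a constant \(c_y\) such that for almost every \(u\in\R^d\)
\[|J(u)+J(-u)-c_y|\ \lesssim\ \mu\big\{\omega\in N_y:\zeta_\omega(u)\zeta_\omega(-u)>0\big\}+W_y^2 .\]
\end{lemma}
\begin{proof}
Call \(u\) \emph{regular} if \(\zeta_\omega(u)\ne0\) for \(\mu\)-almost all \(\omega\in N_y\). As the maps \(Z_s\) are bi-Lipschitz, every \(\zeta_\omega\) vanishes only on a null set. By Fubini's theorem almost every \(u\) is regular. For regular \(u\) let \(\chi_\omega(u)\coloneqq1\) if \(\omega\in N_y^+\), or if \(\omega\in N_y\) and \(\zeta_\omega(u)>0\), and let \(\chi_\omega(u)\coloneqq0\) otherwise. Taking directional derivatives in \eqref{eq:tangent} shows that \(Y_t\coloneqq DZ_t(u)\) exists and solves the linear equation
\[Y_t=\Id+\int_{\{s<t\}}\chi_\omega(u)\,wa^\top Y_s\dd\mu\qquad\text{for }t\in S.\]
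The singular values of \(Y_t\) lie in \([\varepsilon/\Lambda,\Lambda]\). After linear interpolation on the gaps, \(Y\) is absolutely continuous. We compose it with a smooth function that agrees with \(\log|\det|\) near all matrices with such singular values. The fundamental theorem of calculus then gives Liouville's formula
\begin{equation}\label{eq:liouville}
J(u)=\int\chi_\omega(u)\,a\cdot w\dd\mu_S+\sum_I\log|\det H_I(u)|,\qquad H_I(u)\coloneqq\Id+\int\chi_\omega(u)\,wa^\top\dd\mu_I .
\end{equation}
Since \(H_I(u)=Y_{\sup I}Y_{\inf I}^{-1}\), the inverse of \(H_I(u)\) has operator norm at most \(\Lambda^2/\varepsilon\).

Fix a regular \(u_0\). Put \(\Delta_I\coloneqq H_I(u)-H_I(u_0)\) and \(\delta_I\coloneqq\log|\det H_I(u)|-\log|\det H_I(u_0)|\). The operator norm of \(\Delta_I\) is at most \(\mu_I(N_y)\), and therefore
\begin{equation}\label{eq:taylor}
|\delta_I|\lesssim\mu_I(N_y),\qquad\big|\delta_I-\operatorname{tr}\big(H_I(u_0)^{-1}\Delta_I\big)\big|\lesssim\mu_I(N_y)^2 .
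\end{equation}
Indeed, each of the two quotients of the determinants is at most \((1+\Lambda^2\mu_I(N_y)/\varepsilon)^d\) in modulus, which gives the first bound. The second one is Taylor's formula if \(\Lambda^2\mu_I(N_y)/\varepsilon\le\frac12\), and it follows from the first one otherwise. We claim that there are coefficients \(|c_\omega|\lesssim1\), independent of \(u\), with
\begin{equation}\label{eq:additive}
\Big|J(u)-J(u_0)-\int_{N_y}c_\omega\big(\chi_\omega(u)-\chi_\omega(u_0)\big)\dd\mu\Big|\lesssim W_y^2 .
\end{equation}
The parts of \(\mu\) are mutually singular, so we can treat them separately. For \(\mu_S\) we take \(c_\omega=a\cdot w\). For a gap that crosses at \(y\) we take \(c_\omega=a\cdot H_I(u_0)^{-1}w\). By \eqref{eq:taylor} the errors of these gaps sum to \(\lesssim W_y^2\). For any other gap with \(\mu_I(N_y)>0\), the functions \(\zeta_\omega\) of the atoms in \(N_y\) agree up to sign. Hence \(\chi_\omega(u)-\chi_\omega(u_0)\) either vanishes for all these atoms, and then \(\delta_I=0\), or it equals \(1-2\chi_\omega(u_0)\in\{\pm1\}\) for all of them. In the second case \(\delta_I\) has a value \(\bar\delta_I\) that does not depend on \(u\). The choice \(c_\omega=(1-2\chi_\omega(u_0))\bar\delta_I/\mu_I(N_y)\) then produces no error. Together with \eqref{eq:liouville} this proves \eqref{eq:additive}.

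Finally, we add \eqref{eq:additive} for regular \(u\) and \(-u\). For almost all \(\omega\in N_y\) we have \(\chi_\omega(u)+\chi_\omega(-u)=1\) unless \(\zeta_\omega(u)\zeta_\omega(-u)>0\), and the assertion follows.
\end{proof}

\subsection{The lower bound}

\begin{proposition}[Cost of a grid of crossings]\label{prop:main}
Let \(d\ge2\) and \(0<\varepsilon\le\frac12\), and let \(\psi\colon Q\to\R^d\) satisfy \(\Lip(\psi-\id)\le1-\varepsilon\). Let \(V\subseteq(0,1)^2\) be a translate of \(\frac1{m+1}\{1,\dots,m\}^2\). Assume that for every \(v\in V\) and almost every \(z\in(0,1)^{d-2}\) there is a matrix \(A\) with
\begin{equation}\label{eq:cross}
\psi'\big((v,z);u\big)=Au+\frac\varepsilon m\big(\rho(u_2)e_1+\rho(u_1)e_2\big)\qquad\text{for all }u\in\R^d .
\end{equation}
Then \(\cost_M(\psi)\ge c\log(m/M)-C\) for all \(M\in\mathbb N\), where \(c=c(d)>0\) and \(C=C(d,\varepsilon)\).
\end{proposition}
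\begin{proof}
We may assume that \(M\le m\) and that the cost is finite. By Theorem \ref{thm:limit} there is a control of energy \(T\le\cost_M(\psi)\) with \(\varphi_1=\psi\) on \(Q\). We may also assume that \(\Lambda\le m^{c_0}\) for a small constant \(c_0(d)>0\) and that \(m\ge m_0(d,\varepsilon)\), since otherwise the assertion is immediate. For \(d=2\) the variable \(z\) is absent and \(\mathcal H^0\) below is the counting measure.

\emph{Step 1: Choice of a plane.} We choose \(z\) such that \eqref{eq:cross} holds for all \(v\in V\) and such that
\begin{enumerate}
\item[(i)] at every point \(y=(v,z)\) with \(v\in V\), and for \(\mu\)-almost all \(\omega\in N_y\), the function \(\zeta_\omega\) depends only on \((u_1,u_2)\);
\item[(ii)] \(\sum_{v\in V}W_{(v,z)}\lesssim M\).
\end{enumerate}
For (i), fix \(v\) and \(\omega\) with \(a\ne0\), and write \(h_\omega=h_+-h_-\) as in Lemma \ref{lem:dc}. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. So for almost every \(z\) with \(h_\omega(v,z)=0\), the functions \(h_\pm(v,\cdot)\) are differentiable at \(z\) with the same gradient. Then all subgradients of \(h_+\) and \(h_-\) at \((v,z)\) have the same last \(d-2\) components. As \(\zeta_\omega\) is the difference of the support functions of the two subdifferentials, it depends only on \((u_1,u_2)\). By Fubini's theorem, (i) holds for almost every \(z\).

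For (ii), consider two atoms of some \(\mu_I\) with linearly independent vectors \(a\). Their hyperplanes meet in an affine subspace \(H\) of dimension \(d-2\). By \eqref{eq:bilip},
\[\int\#\{v\in V:\varphi_{\inf I}(v,z)\in H\}\dd z\le\mathcal H^{d-2}\big(Q\cap\varphi_{\inf I}^{-1}(H)\big)\lesssim\mathcal H^{d-2}\big(H\cap\varphi_{\inf I}(Q)\big)\lesssim1 .\]
Every atom has fewer than \(M\) partners in its gap. Summing over all atoms with their weights gives \(\int\sum_vW_{(v,z)}\dd z\lesssim MT\lesssim M\). Thus (ii) holds on a set of positive measure.

From now on we restrict all \(h_\omega\) to the plane \(\R^2\times\{z\}\) and write \(N_v\) and \(W_v\). We regard \(\zeta_\omega\) as a function on \(\R^2\) and replace \(\nu_\omega\) by its first two components. Both also depend on the point \(v\). We discard the null set of neurons that violate (i). The original function \(\zeta_\omega\) equals \(1\) at \(Z_s^{-1}(a/|a|)\), which has norm at most \(\Lambda/\varepsilon\). Hence (i) gives
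\begin{equation}\label{eq:nondeg}
\max_{u\in\mathbb S^1}\zeta_\omega(u)\ge\varepsilon/\Lambda\qquad\text{for }v\in V,\ \omega\in N_v .
\end{equation}

\emph{Step 2: At most grid points the neurons are hardly bent.} Fix \(\omega\) with \(a\neq0\). Write \(h_\omega=h_+-h_-\) with convex \(\Lambda\)-Lipschitz functions on \(\R^2\) and put \(\Phi\coloneqq\max\{h_+,h_-\}\). If \(\omega\in N_v\), then \(\partial\Phi(v)\) contains \(\partial h_+(v)\) and \(\partial h_-(v)\). The support functions of these two sets differ by \(\zeta_\omega\). By \eqref{eq:nondeg}, \(\partial\Phi(v)\) therefore contains two points at distance at least \(\varepsilon/\Lambda\). We apply Lemma \ref{lem:count} with \(r=1/(m+1)\), for which \eqref{eq:trans} is void. It shows that \(\omega\in N_v\) for \(\lesssim m\) points \(v\). Integration gives \(\sum_v\mu(N_v)\lesssim m\). Hence there is \(V_1\subseteq V\) with \(\#V_1\ge m^2/2\) and
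\[\alpha\coloneqq\Lambda^2\max_{v\in V_1}\mu(N_v)\lesssim m^{-1}.\]
If \(c_0\) is small and \(m_0\) is large, this implies
\begin{equation}\label{eq:small}
\alpha\le\frac\varepsilon{2\Lambda}\qquad\text{and}\qquad\Big(\frac\varepsilon\Lambda-4\alpha\Big)m^{-1/2}-2\alpha>4m^{-4/5}.
\end{equation}
For \(v\in V_1\), \(\omega\in N_v\) and \(u\in\mathbb S^1\), the estimates \eqref{eq:bend} and \eqref{eq:nondeg} give
\begin{equation}\label{eq:sector}
|\nu_\omega|\ge\frac\varepsilon\Lambda-\alpha,\qquad\text{and}\qquad|\nu_\omega\cdot u|\le\alpha\ \text{ whenever }\ \zeta_\omega(u)\zeta_\omega(-u)>0 .
\end{equation}

\emph{Step 3: Few neurons pass in generic directions.} Put \(r\coloneqq m^{-4/5}\). We call \(u\in\mathbb S^1\) \emph{generic} at \(v\) if
\[|u^\perp\cdot(v'-v)|\ge m^{-1/2}|v'-v|\qquad\text{for all }v'\in V\text{ with }0<|v'-v|<r .\]
There are \(\mathcal O(m^{2/5})\) such points \(v'\), and each excludes arcs of length \(\mathcal O(m^{-1/2})\). So the directions that are not generic have total length at most \(\pi/2\) if \(m_0\) is large. For \(v\in V_1\) let \(N_v'\) be the set of \(\omega\in N_v\) with \(\zeta_\omega(u)\zeta_\omega(-u)>0\) for some \(u\) that is generic at \(v\). This set is measurable, since countably many \(u\) suffice by continuity.

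Let \(\omega\in N_v'\) with such a direction \(u\), and let \(h_\pm\) and \(\Phi\) be as in Step 2. Comparing support functions in \eqref{eq:bend} shows that \(\partial h_-(v)+\nu_\omega\) lies in the closed \(\alpha\)-neighbourhood of \(\partial h_+(v)\). Thus \(\partial\Phi(v)\) contains two points whose difference \(\nu\) satisfies \(|\nu-\nu_\omega|\le\alpha\). By \eqref{eq:sector} we have \(|\nu|\ge\varepsilon/\Lambda-2\alpha\) and \(|\nu\cdot u|\le2\alpha\). If \(e=(v'-v)/|v'-v|\) for some \(v'\in V\) with \(0<|v'-v|<r\), then \eqref{eq:small} yields
\[|\nu\cdot e|\ge|\nu\cdot u^\perp|\,|e\cdot u^\perp|-|\nu\cdot u|\ge\Big(\frac\varepsilon\Lambda-4\alpha\Big)m^{-1/2}-2\alpha>4r .\]
Moreover \(|\nu|\ge\varepsilon/(2\Lambda)\), because \eqref{eq:small} forces \(4\alpha<\varepsilon/\Lambda\). Hence Lemma \ref{lem:count} applies to \(U=\{v\in V_1:\omega\in N_v'\}\) and gives \(\#U\lesssim m^{4/5}\). Integration yields \(\sum_{v\in V_1}\mu(N_v')\lesssim m^{4/5}\). By (ii) and Markov's inequality there is a point \(v\in V_1\) with
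\begin{equation}\label{eq:vertex}
\mu(N_v')\lesssim m^{-6/5}\qquad\text{and}\qquad W_v\lesssim Mm^{-2}.
\end{equation}

\emph{Step 4: The checkerboard.} At this point \(v\), the map \(Z_1\) is given by \eqref{eq:cross}. Let \(i,j\in\{0,1\}\) indicate whether \(u_1\) and \(u_2\) are positive. Then \(J(u)=\log D_{ij}\), where
\[D_{ij}\coloneqq\det\Big(A+\frac\varepsilon m\big(i\,e_2e_1^\top+j\,e_1e_2^\top\big)\Big).\]
All four matrices are within \(1-\varepsilon\) of \(\Id\) in operator norm, so \(\varepsilon^d\le D_{ij}\le2^d\). With \(B\coloneqq A^{-1}\), the matrix determinant lemma gives
\[\frac{D_{ij}}{D_{00}}=\Big(1+i\frac\varepsilon mB_{12}\Big)\Big(1+j\frac\varepsilon mB_{21}\Big)-ij\frac{\varepsilon^2}{m^2}B_{11}B_{22}.\]
Consequently \(D_{10}D_{01}-D_{00}D_{11}=D_{00}^2B_{11}B_{22}\,\varepsilon^2m^{-2}\). Since \(B_{kk}=(ABe_k)\cdot(Be_k)\ge\varepsilon|Be_k|^2\ge\varepsilon/4\), we obtain
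\[m^{-2}\lesssim\kappa\coloneqq\log(D_{10}D_{01})-\log(D_{00}D_{11}).\]
The function \(J(u)+J(-u)\) equals \(\log(D_{00}D_{11})\) where \(u_1u_2>0\), and it equals \(\log(D_{10}D_{01})\) where \(u_1u_2<0\). On one of these two sets it differs from the constant in Lemma \ref{lem:jac} by at least \(\kappa/2\). By (i), both sides of the estimate in that lemma depend only on the direction of \((u_1,u_2)\). So the estimate holds for almost every \(u\in\mathbb S^1\). We integrate it over the generic directions in the chosen set, which have length at least \(\pi/2\). Only neurons in \(N_v'\) contribute. By \eqref{eq:small} and \eqref{eq:sector}, each of them contributes on arcs of length \(\lesssim\alpha\). With \eqref{eq:vertex} we arrive at
\[m^{-2}\lesssim\kappa\lesssim\alpha\,\mu(N_v')+W_v^2\lesssim m^{-11/5}+M^2m^{-4}.\]
Since \(1\le M\le m\), this gives \(1\lesssim(M/m)^{1/5}\), that is, \((m/M)^{1/5}\le Ce^{kT}\). Taking logarithms completes the proof.
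\end{proof}

\section{Proofs of the main results}

For a ResNet with \(n\) blocks we put \(\gamma_k\coloneqq|\theta_k|^L/n\). If \(q\le1\), then \(P_n(\theta)=\sum_k\gamma_k^q\) and \(\sum_k\gamma_k\le P_n(\theta)^{1/q}\). In this case the number of blocks can be increased at no cost, by appending zero blocks and rescaling the others according to \eqref{eq:hom}.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For the first statement we pass to a subsequence along which \(P_n(\theta^n)\) converges to its lower limit.

\emph{Compactness for \(q>1\).} The ResNet is the trajectory of the control with \(S_n=\{0,\frac1n,\dots,1\}\) and \(f^n=R_{\theta^n_k}\) on the \(k\)-th gap. We have \(\int\|f^n_t\|^q\dd t\le P_n(\theta^n)\), which implies uniform integrability, and \(S_n\to[0,1]\). Lemmas \ref{lem:comp} and \ref{lem:stab} give convergence of a subsequence to the trajectory of a control \(([0,1],f)\). By weak lower semicontinuity, \(\int\|f_t\|^q\dd t\le\int\beta^q\le\lim P_n(\theta^n)\).

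\emph{Compactness for \(q\le1\).} We may assume that \(T_n\coloneqq\sum_k\gamma_k\) converges to some \(T\). If \(T=0\), the ResNets converge to the trajectory of the control \((\{0,1\},0)\). Let \(T>0\). We define \(S_n\) as the set of partial sums of the numbers \(\gamma_k/T_n\), including \(0\). On the gap that belongs to a block with \(\gamma_k>0\) we put \(f^n\coloneqq T_nR_{\theta_k^n}/(n\gamma_k)\in T_n\mathcal A\). The ResNet is a time change of the trajectory of \((S_n,f^n)\). Along a subsequence \(S_n\to S\) in the Hausdorff distance, and Lemma \ref{lem:comp} yields a limit \(f\) with \(\|f_t\|\le T\).

Every gap \(I\) of \(S\) is a limit of gaps of \(S_n\). Hence the primitive of \(f\) is affine in time on \(I\), with slope in \(T\mathcal A\). After a modification on a null set, \((S,f)\) is a control with \([g_I]\le T|I|\), and the trajectories converge by Lemma \ref{lem:stab}. For \(q=1\) we obtain \(E(S,f)\le T=\lim P_n(\theta^n)\).

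For \(q<1\), distinct gaps of \(S\) are limits of distinct gaps of \(S_n\), so that \(\sum_I(T|I|)^q\le\lim P_n(\theta^n)\). It remains to show that \(S\) is a null set. The gaps of \(S_n\) that are shorter than \(\delta\) have total length at most \(\delta^{1-q}P_n(\theta^n)/T_n^q\le C\delta^{1-q}\). There are at most \(1/\delta\) other gaps. Along a subsequence they converge to disjoint open intervals that do not meet \(S\). Thus \(|S|\le C\delta^{1-q}\) for every \(\delta>0\).

\emph{Recovery for \(q\ge1\) and \(S=[0,1]\).} We approximate in stages, each justified by Lemma \ref{lem:stab}, and conclude by a diagonal argument. First we replace \(f\) by its averages over a fine uniform partition. By Jensen's inequality this does not increase \(\int\|f_t\|^q\dd t\), and the norms of the averages are uniformly integrable. Next we approximate each of the finitely many values \(g\) by \(\|g\|\,N^{-1}\sum_{j=1}^NR_{\vartheta_j}\) with \(|\vartheta_j|\le1\), which is possible by the definition of \(\mathcal K\). Finally, on the corresponding time interval we let the blocks of a ResNet run cyclically through the parameters \(\|g\|^{1/L}\vartheta_1,\dots,\|g\|^{1/L}\vartheta_N\). As \(n\to\infty\) the primitives converge, and the upper limit of the penalties is at most \(\int\|f_t\|^q\dd t\).

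\emph{Recovery for \(q\le1\).} Consider first a control with finite \(S\) whose values on the gaps are \(c_IR_{\vartheta_I}\) with \(c_I\ge0\) and \(|\vartheta_I|\le1\). For all large \(n\), a time change of its trajectory is the ResNet with parameters \((n|I|c_I)^{1/L}\vartheta_I\), padded with zero blocks. Its penalty is at most \(\sum_I(|I|c_I)^q\). So it suffices to approximate by such controls.

Given a control of finite energy, we keep its \(N\) longest gaps and add all other gaps to \(S\). For \(q=1\) we leave \(f\) unchanged, which does not increase the energy because \(\|\cdot\|\le[\cdot]\). For \(q<1\) we set \(f=0\) outside the gaps that are kept. In both cases the trajectories converge as \(N\to\infty\) by Lemma \ref{lem:stab}. On each remaining gap we approximate \(g_I\) by \([g_I]R_{\vartheta_I}\) with \(|\vartheta_I|\le1\). On the finitely many intervals in between we use the previous construction if \(q=1\), and zero blocks if \(q<1\). Lemma \ref{lem:stab} and a diagonal argument complete the proof.
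\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:train}]
We have \(\inf\mathcal J_n\le\mathcal L(\id)\), so almost minimisers have bounded penalty. Time changes do not affect the map at time one. The recovery part of Theorem \ref{thm:limit} shows that \(\limsup_n\inf\mathcal J_n\) is at most the infimum over all controls. The compactness part gives the opposite inequality for the lower limit, and it shows that the limits of almost minimisers are minimising controls.

Let now \(q<1\) and \(\mathcal J_n(\theta)\le B\). Then \(\sum_k\gamma_k^q\le B/\lambda\), so \(\sum_k\gamma_k\) is bounded. Replace \(\theta_k\) by \(s^{1/L}\theta_k\) with \(s\in(0,1)\). By the bounds at the beginning of Appendix \ref{app:A}, the loss changes by at most \(C(1-s)\gamma_k\), where \(C\) does not depend on \(n\). The term \(\lambda P_n\) decreases by \(\lambda(1-s^q)\gamma_k^q\ge\lambda q(1-s)\gamma_k^q\). At a local minimiser every non zero block therefore satisfies \(\gamma_k^{1-q}\ge\lambda q/C\). Together with \(\sum_k\gamma_k^q\le B/\lambda\) this bounds their number.
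\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Only the entries \((1,2)\) and \((2,1)\) of \(DG_m\) can be non zero, and they lie in \([0,\varepsilon]\). Hence \(\Lip(G_m)\le\varepsilon\le1-\varepsilon\). Each of the \(2m\) neurons satisfies \(|w||(a,b)|\le\sqrt2\,\varepsilon/m\), so balancing the two layers gives \(G_m=R_\theta\) with \(|\theta|^2\le3\varepsilon\). The map \(\id+G_m\) satisfies \eqref{eq:cross} on the grid \(V=\frac1{m+1}\{1,\dots,m\}^2\), and Proposition \ref{prop:main} yields the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
The set \(\mathcal U\coloneqq\{R\in\mathcal B:\Lip(R)<1\}\) is open in \(\mathcal B\). For \(M,K\in\mathbb N\), the set \(\mathcal U_{M,K}\) of all \(R\in\mathcal U\) with \(\cost_M(\id+R)\le K\) is relatively closed by lower semicontinuity. We show that its interior is empty. Let \(R\in\mathcal U\) and let \(\varepsilon>0\) be so small that \(\Lip(R)\le1-2\varepsilon\). By the theorems of Rademacher and Fubini, for every \(m\) there is \(\tau\in(0,\frac1{m+1})^2\) such that \(R\) is differentiable at \((v,z)\) for all \(v\in\tau+\frac1{m+1}\{1,\dots,m\}^2\) and almost all \(z\). Put \(\tilde R\coloneqq R+G_m(\cdot-(\tau,0))\). Then \(\|\tilde R-R\|\le3\varepsilon\), and Proposition \ref{prop:main} applies to \(\id+\tilde R\). Thus \(\tilde R\in\mathcal U\setminus\mathcal U_{M,K}\) for large \(m\).

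By Baire's theorem, the complement of the union of all \(\mathcal U_{M,K}\) is a dense \(G_\delta\) subset of \(\mathcal U\). Let \(R\) belong to it. For \(M=\infty\) the control \((\{0,1\},R)\) has energy \([R]=\|R\|\). Together with \eqref{eq:odecost} this proves the first statement.

The same control shows that \(\mathcal V_\infty(\lambda)\le\lambda\|R\|\). We also have \(\mathcal V_\infty(\lambda)>0\), because \(R\) does not vanish identically on \(Q\). Suppose that \(\mathcal V_M(\lambda_j)\le K\lambda_j\) for some finite \(M\) and \(K\) and some \(\lambda_j\to0\). Then there are ResNets of width \(M\) with penalty at most \(K+1\) whose loss tends to zero. They are uniformly Lipschitz, so they converge to \(\id+R\) uniformly on \(Q\). This contradicts the first statement. Hence \(\mathcal V_M(\lambda)/\mathcal V_\infty(\lambda)\to\infty\).

Finally, let \(\lambda\) be so small that \(\mathcal V_1(\lambda)>\mathcal V_\infty(\lambda)\), and let \(\mathcal J_n(\theta^n)\to\mathcal V_\infty(\lambda)\). Suppose that \(\max_k\gamma_k\to0\) along a subsequence. In the compactness proof for \(q=1\) we then have \(T=0\) or \(S=[0,1]\). In both cases there is a minimising control without gaps. The energy of such a control does not depend on \(M\), so \(\mathcal V_1(\lambda)\le\mathcal V_\infty(\lambda)\). This contradiction completes the proof.
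\end{proof}

\end{document}
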